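# Competing statistics at the mode of a unimodal regression function with normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the likelihood ratio, $L_2$ and score statistics of shape constrained regression behave when the hypothesis specifies the location of the mode. We assume normal errors, a design density bounded away from zero and infinity on $[0,1]$, and an interior peak of order $m$, and we put $N\approx n^{2m/(2m+1)}$. Under the hypothesis, one score statistic is asymptotically normal with mean $\log N$ and variance $3\log N$. The other equals
$$3\sqrt3\,\log N-\tfrac92\log\log N+O_p(1).$$
The likelihood ratio and $L_2$ statistics are their difference and their sum. For known $m$, the second score detects a misplaced mode at the rate $n^{-1/(2m+1)}$, at which the likelihood ratio test has only trivial power. A combination of the two scores is an asymptotically standard normal pivot that does not involve $m$. We also determine, up to a bounded term, the risk of unimodal least squares at a constant signal.

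*Key words and phrases:* branching random walk, competing statistics, concave majorant, mode, score statistics, unimodal regression

## 1 Introduction and Background

Likelihood ratio, distance and score statistics allow pointwise inference for a monotone function without estimation of its derivative. Banerjee and Wellner (2001, 2005) developed this theory for current status data. Banerjee (2006) extended it to exponential family regression and indicated how it carries over to a unimodal function away from the mode. That paper leaves open inference for the mode and for the modal value.

Less is known at the mode. Shoung and Zhang (2001) showed that the least squares estimate of the mode attains the minimax rate up to logarithmic factors. Chatterjee and Lafferty (2019), Bellec (2018) and Flammarion, Mao and Rigollet (2019) bounded the risk of unimodal least squares, with a bound of order $\log n$ at a constant signal. For densities, Doss and Wellner (2019) obtained a pivotal likelihood ratio statistic for the mode under the stronger constraint of log-concavity. Paul and Kuchibhotla (2025) constructed finite sample confidence sets for the mode of a unimodal distribution.

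In this paper we ask whether the statistics of Banerjee (2006) still compete on equal terms when the hypothesis concerns the mode. In the normal regression model they do not. Both the constrained and the unconstrained fits have a spike. The sum of squares of the first spike fluctuates on the scale $\sqrt{\log n}$. The second is the best of many spikes, and its sum of squares is deterministic up to $O_p(1)$. Each score statistic isolates one of the spikes, while the likelihood ratio mixes them.

The main work is to evaluate the best spike to this precision. We adapt the barrier and second moment method of Bramson (1978), in the form developed for branching random walks by Addario-Berry and Reed (2009), Aïdékon and Shi (2010), Roberts (2013) and Mallein (2016). Regression fits have no exact branching structure, so a substitute for it has to be proved.

### 1.1 The model and the least squares estimates

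We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, with $Y_i=\mu(X_i)+\sigma\epsilon_i$. Our assumptions are as follows.

**(A1)** The error $\epsilon_i$ is standard normal and independent of $X_i$, and $\sigma$ is known. The covariate has a density on $[0,1]$ that is bounded away from zero and infinity.

**(A2)** For some $M\in(0,1)$, $\mu$ increases on $[0,M]$ and decreases on $[M,1]$. There are positive numbers $m,c_1,c_2$ such that
$$c_1|x-M|^m\le\mu(M)-\mu(x)\le c_2|x-M|^m,\qquad 0\le x\le1 .$$

A smooth peak with nonzero curvature has $m=2$. We label the data so that $X_1<\dots<X_n$, and use the Euclidean norm and inner product of $\mathbb R^n$.

For a *split* $k\in\{0,\dots,n\}$, let $\hat\mu^k$ be the least squares fit that increases on the first $k$ indices and decreases on the others. Let $\hat k$ minimize $\|Y-\hat\mu^k\|$, and put $\hat\mu=\hat\mu^{\hat k}$. The fit with mode $x$ is $\hat\mu^{k(x)}$, where $k(x)=\#\{i:X_i\le x\}$.

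Define
$$\mathcal E_k(a)=\max_{0\le l\le k\le r\le n}\ \sum_{l<i\le r}(Y_i-a).$$
By the convex minorant characterization of isotonic regression (Robertson, Wright and Dykstra, 1988), $\{i:\hat\mu^k_i>a\}$ is the smallest maximizing interval, and $\mathcal E_k(a)=\sum_i(\hat\mu^k_i-a)_+$. Integration gives
$$\|(\hat\mu^k-a)_+\|^2=2\int_a^\infty\mathcal E_k,\qquad \|Y-\hat\mu^{k'}\|^2-\|Y-\hat\mu^k\|^2=2\int_{-\infty}^\infty(\mathcal E_k-\mathcal E_{k'}).\tag{1}$$

### 1.2 Competing statistics for locating the mode

To test $M=x$, put $\hat\mu^0=\hat\mu^{k(x)}$. The likelihood ratio statistic, which here is also the scaled residual sum of squares statistic, and the $L_2$ statistic are
$$2\log\lambda_n(x)=\frac{\|Y-\hat\mu^0\|^2-\|Y-\hat\mu\|^2}{\sigma^2},\qquad L_2(x)=\frac{\|\hat\mu-\hat\mu^0\|^2}{\sigma^2}.$$
The score statistics of Banerjee (2006) differentiate the log-likelihood at one fit in the direction of the other:
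$$S_{n,1}(x)=\frac{\langle\hat\mu^0-\hat\mu,\,Y-\hat\mu\rangle}{\sigma^2},\qquad S_{n,2}(x)=\frac{\langle\hat\mu-\hat\mu^0,\,Y-\hat\mu^0\rangle}{\sigma^2}.$$
Expanding squares gives the exact identities
$$2\log\lambda_n=S_{n,2}-S_{n,1},\qquad L_2=S_{n,2}+S_{n,1}.\tag{2}$$

We also consider the likelihood ratio statistic for the hypothesis that the modal value is at most $\eta$:
$$\Lambda_n(\eta)=\sigma^{-2}\Big(\min_k\|Y-\hat\mu^k\wedge\eta\|^2-\|Y-\hat\mu\|^2\Big).$$

### 1.3 Relevant stochastic processes and derived functionals

Let $(\epsilon_i)_{i\in\mathbb Z}$ be i.i.d. standard normal, and put $\Sigma_j=\epsilon_1+\dots+\epsilon_j$. For $k\in\mathbb Z$ and $a>0$, set
$$F_k^+(a)=\max_{j\ge0}\sum_{i=1}^j(\epsilon_{k+i}-a),\qquad F_k^-(a)=\max_{j\ge0}\sum_{i=1}^j(\epsilon_{k+1-i}-a),$$
$$F_k=F_k^-+F_k^+,\qquad H_k(a)=2\int_a^\infty F_k .$$
We write $F^I_k$ and $H_k^I$ when only sums inside an interval $I$ are allowed. We need the functionals
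$$B(j)=2\int_0^\infty\max_{0\le i\le j}(\Sigma_i-ai)\,da,$$
$$Q(N)=\max_{0\le k\le N}H_k(N^{-1/2}),\qquad Q^\circ(N)=\max_{0\le k\le N}H_k^{[0,N]}(N^{-1/2})\le Q(N).$$
They are studied through the following published result.

**Lemma 1** (Abramson and Pitman, 2011). *Stop the walk $\Sigma$ at an independent time $\Gamma$ with $\mathbb P(\Gamma\ge j)=\beta^j$. The lengths $\ell$ and the increments of the faces of its concave majorant form a Poisson process with intensity $\ell^{-1}\beta^\ell\,\mathbb P(\Sigma_\ell\in dw)$.*

## 2 Limit behavior of the competing statistics and methodological implications

Put
$$\kappa(N)=3\sqrt3\,\log N-\tfrac92\log\log N .$$
The letters $c$ and $C$ denote positive constants that may change from line to line. The following facts are proved in the appendix.

**Fact 1.** We have $\mathbb EB(j)=\frac12\sum_{\ell\le j}\ell^{-1}$, and $(B(j)-\frac12\log j)/\sqrt{\frac32\log j}$ converges in distribution to a standard normal variable.

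**Fact 2.** For all $N\ge3$ and $y\ge0$,
$$\mathbb P(Q(N)>\kappa(N)+y)+\mathbb P(Q^\circ(N)<\kappa(N)-y)\le Ce^{-cy}.$$

Fact 1 is classical in substance; see Groeneboom and Pyke (1983) and Dykstra (1991). Fact 2 is the central estimate of this paper.

Its constants have a heuristic explanation. Each split collects about one $\chi^2_1$ contribution per unit of logarithmic scale, and nearby splits share the contributions from large scales. The corresponding branching random walk has speed $\min_\theta\theta^{-1}(1-2\theta)^{-1/2}=3\sqrt3$, attained at $\theta=1/3$. Bramson's correction has coefficient $3/(2\theta)=9/2$.

**Theorem 1.** *Assume (A1) and (A2), and put $N=\lceil n^{2m/(2m+1)}\rceil$. Let $x_n=M+t\,n^{-1/(2m+1)}$ with $t$ fixed, so that $t=0$ is the null hypothesis. There are random variables $B_n$ such that $(B_n-\log N)/\sqrt{3\log N}$ is asymptotically standard normal and the following hold.*

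*(a) The score statistics satisfy*
$$S_{n,1}(x_n)=B_n+O_p(1),\qquad S_{n,2}(x_n)=\kappa(N)+O_p(1).$$

*(b) The likelihood ratio and $L_2$ statistics satisfy*
$$2\log\lambda_n(x_n)=\kappa(N)-B_n+O_p(1),\qquad L_2(x_n)=\kappa(N)+B_n+O_p(1).$$

*(c) For each $\varepsilon>0$ there are $c,C>0$ such that, for large $n$ and with probability at least $1-\varepsilon$,*
$$S_{n,2}(x)\ge\kappa(N)-C+c\,n|x-M|^{2m+1}$$
*simultaneously for all $x\in[0,1]$ with $n|x-M|^{2m+1}\ge C$.*

*(d) At the true modal value, $\Lambda_n(\mu(M))=\kappa(N)+O_p(1)$.*

**Methodological consequences:** All statements here concern a fixed $\mu$ satisfying (A2).

The statistics $2\log\lambda_n$, $L_2$ and $S_{n,1}$ are asymptotically normal with variance $3\log N$. The limits of the first two are perfectly negatively correlated. None of the three limits depends on $t$. A test calibrated by any one of them therefore has asymptotic power equal to its level at every distance $t\,n^{-1/(2m+1)}$.

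The second score does better. For known $m$, consider the set
$$\{x:S_{n,2}(x)\le\kappa(N)+y\}.$$
By (a), the lower limit of its coverage probability tends to one as $y\to\infty$. By (c), for each fixed $y$ it lies within $O_p(n^{-1/(2m+1)})$ of $M$, which is the usual minimax rate for such a peak. The absence of a logarithmic factor depends on the $O_p(1)$ precision in (a).

When $m$ is unknown, one score can calibrate the other. By (a),
$$\frac{S_{n,2}(M)-3\sqrt3\,S_{n,1}(M)}{3^{5/4}\sqrt{S_{n,2}(M)}}\ \to_d\ \mathrm{Normal}(0,1).$$
Let $z_\alpha$ be the upper $\alpha$ normal quantile. The set of $x$ for which
$$S_{n,2}(x)\le3\sqrt3\log n\quad\text{and}\quad S_{n,2}(x)-3\sqrt3\,S_{n,1}(x)\le3^{5/4}z_\alpha\sqrt{S_{n,2}(x)}$$
has coverage tending to exactly $1-\alpha$. By (c), it lies within $O_p((\log n/n)^{1/(2m+1)})$ of $M$. Its construction uses no bandwidth and no knowledge of $m$, $c_1$, $c_2$ or the design density.

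### 2.1 A constant regression function

The same estimates apply when there is no peak.

**Theorem 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. normal with mean $\eta$ and variance $\sigma^2$. Then*
$$\sigma^{-2}\,\mathbb E\|\hat\mu-\eta\|^2=(1+3\sqrt3)\log n-\tfrac92\log\log n+O(1).$$
*The likelihood ratio statistic $\sigma^{-2}\|\hat\mu-\bar Y\|^2$, for homogeneity against an umbrella ordering with unknown peak, is asymptotically normal with mean $(1+3\sqrt3)\log n$ and variance $3\log n$.*

## 3 Concluding discussion

At the mode, the choice among the competing statistics affects the rate of detection. The likelihood ratio carries Gaussian fluctuations that hide a small displacement of the mode, and the second score removes them.

We have shown that $S_{n,2}(M)-\kappa(N)$ is tight, but not that it converges. We therefore do not identify the constant $y$ that gives a prescribed level. The normal approximations hold on a logarithmic scale, and we make no claim about their accuracy in moderate samples. Our proofs cover normal errors only. Other exponential families remain to be treated.

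## 4 Proofs of Theorems 1 and 2

We take $\sigma=1$ and $\mu(M)=0$. Write $k_0=k(M)$, $t_k=(k-k_0)/N$ and $\mu_i=\mu(X_i)\le0$.

With probability tending to one, $|k(x)-k_0|$ lies between two constant multiples of $n|x-M|$ for all $x\in[0,1]$ with $|x-M|\ge N/n$. This follows from binomial tail bounds at dyadic distances from $M$. We condition on such a design. Then $k_0$ and $n-k_0$ are at least $cn$, and
$$c|t_i|^m-C\le-\sqrt N\mu_i\le C(1+|t_i|^m).\tag{3}$$

From now on we discard finitely many events of arbitrarily small probability, and constants may depend on that probability. By the maximal inequality on dyadic ranges, we may assume that
$$\Big|\sum_{i\text{ between }k_0\text{ and }k}\epsilon_i\Big|\le C\sqrt N(1+|t_k|)^{3/4}\quad\text{for all }k.\tag{4}$$

**Localization.** Let $\bar{\mathcal E}_k$ be $\mathcal E_k$ computed from $(\mu_i)$ in place of $(Y_i)$. Let $R\ge1$ and $|t_k|\le R$. We make three observations.

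(i) There is $A_0$, independent of $R$, such that $\mathcal E_k(a)\le\mathcal E_{k_0}(a)$ for $a\le-A_0R^m/\sqrt N$.

To see this, suppose that $k>k_0$ and that a maximizing interval has left endpoint $l>k_0$. Moving this endpoint to $k_0-N$ gains at least
$$\sqrt N\,\{(A_0-C)R^m(1+t_l)-C(1+t_l)^{3/4}\},$$
which is positive for large $A_0$. So the interval is also admissible for $k_0$. The case $k<k_0$ is symmetric.

(ii) Given $A$, there is $C$, independent of $R$, such that for $a\ge-AR^m/\sqrt N$ the maximizing intervals for $\mathcal E_k(a)$ and $\bar{\mathcal E}_k(a)$ lie in $\{i:|t_i|\le CR\}$. Consequently
$$|\mathcal E_k(a)-\bar{\mathcal E}_k(a)|\le CR^{3/4}\sqrt N .$$

Indeed, the sum from $k$ to a point with $|t_i|=s\ge2R$ is at most $\sqrt N(CR^ms+Cs^{3/4}-cs^{m+1})$. This is negative when $s/R$ is large.

(iii) For fixed $R$ there is $A$ such that, for $a\le-A/\sqrt N$, every maximizing interval covers all splits with $|t_k|\le R$. Otherwise one could profitably move an endpoint out to distance $2RN$ from $k_0$. Hence both $\mathcal E_k(a)$, for such $a$, and $\hat\mu^k\wedge(-A/\sqrt N)$ are the same for all these splits.

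Now put
$$P_k=\|(\hat\mu^k)_+\|^2,\qquad \Xi_k=2\int_{-\infty}^0(\mathcal E_k-\mathcal E_{k_0}).$$
By (1), $\hat k$ maximizes $P_k+\Xi_k$. By (ii) and (iii), $\Xi_k$ is bounded on every fixed range $|t_k|\le R$. We claim that
$$\Xi_k\le C-c|t_k|^{2m+1}\quad\text{for all }k.\tag{5}$$

Let $R=|t_k|$ be large. For all $a$ we have $\bar{\mathcal E}_k(a)\le\sum_i(\mu_i-a)_+=\bar{\mathcal E}_{k_0}(a)$. Take a small $\delta>0$, and let $-a\sqrt N\in[\delta R^m,2\delta R^m]$. By (3),

- $\mu_i-a\le-cR^m/\sqrt N$ for $|t_i|\ge R/2$;
- $\mu_i-a\ge cR^m/\sqrt N$ for $|t_i|\le c'R$, for some $c'\in(0,1/2)$.

An interval admissible for $k$ either misses the second region or contains at least $cRN$ points of the first. Thus $\bar{\mathcal E}_{k_0}(a)-\bar{\mathcal E}_k(a)\ge cR^{m+1}\sqrt N$ for these $a$. Together with (i) and (ii), this gives $\Xi_k\le CR^{m+3/4}-cR^{2m+1}$, and (5) follows.

**The best spike.** Since $Y_i\le\epsilon_i$ and $\bar{\mathcal E}_k(0)=0$, observation (ii) gives
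$$P_k\le2N^{-1/2}\mathcal E_k(0)+H_k(N^{-1/2})\le C(1+|t_k|)^{3/4}+H_k(N^{-1/2}).\tag{6}$$
Apply Fact 2 to the windows $|t_k|\le2^j$, with $2^{j+1}N$ in place of $N$ and $y=C+j$. The failure probabilities are summable, so we may assume that
$$P_k\le\kappa(N)+C(1+|t_k|)^{3/4}\quad\text{for all }k.$$

In the other direction, let $N'=\lfloor cN\rfloor$ with $c$ small. On $I=[k_0,k_0+N']$ we have $Y_i\ge\epsilon_i-N'^{-1/2}$, and so $P_k\ge H^I_k(N'^{-1/2})$ for $k\in I$. Fact 2 gives $\max_{k\in I}P_k\ge\kappa(N)-C$. Combining these bounds with (5), we obtain
$$|t_{\hat k}|\le C,\qquad|\Xi_{\hat k}|\le C,\qquad|P_{\hat k}-\kappa(N)|\le C.\tag{7}$$

The residual $Y-\hat\mu^k$ sums to zero on each block of $\hat\mu^k$, so $\|Y-\hat\mu^k\wedge0\|^2=\|Y-\hat\mu^k\|^2+P_k$. Hence
$$\Lambda_n(0)=P_{\hat k}+\Xi_{\hat k}-\max_k\Xi_k .$$
Since $\Xi_{k_0}=0$, (5) and (7) prove (d).

**The constrained spike.** Put $k_1=k(x_n)$, so that $t_{k_1}$ is bounded. Let $B^-$ and $B^+$ be the copies of $B$ formed from the errors to the left and right of $k_1$. Set $B_n=B^-(N)+B^+(N)$. Fact 1 gives its normal limit.

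With $I=[k_1-N,k_1+N]$, (3) and (ii) give
$$B_n-CN^{-1/2}F^I_{k_1}(0)\le P_{k_1}\le B^-(CN)+B^+(CN).$$
The variables $N^{-1/2}F^I_{k_1}(0)$ and $B^\pm(CN)-B^\pm(N)$ are nonnegative and have bounded means. Therefore
$$P_{k_1}=B_n+O_p(1).\tag{8}$$

**Separation of the spikes.** Lemma 3 of the appendix shows that, for small $\delta$ and large $n$, with probability close to one,
$$\max_{|k-k_1|\le\delta N}H_k(N^{-1/2})\le\kappa(N)-2\log(1/\delta).$$
In view of (6) and (7), we may therefore assume that $|\hat k-k_1|\ge cN$.

Suppose that nonnegative vectors $f$ and $f'$ increase up to the splits $k$ and $k'$ respectively, and decrease afterwards. Then
$$\langle f,f'\rangle\le\frac{4\,(\sum_i f_i)(\sum_i f'_i)}{|k-k'|}.\tag{9}$$
Indeed, $f_i$ is at most $\sum_jf_j$ divided by the number of indices from $i$ to the split $k$. For each $i$, this number or its counterpart for $k'$ is at least $|k-k'|/2$.

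**Proof of (a) and (b).** Choose $a=-A/\sqrt N$ as in (iii), for a range containing $\hat k$ and $k_1$. Put $f=(\hat\mu-a)_+$ and $f'=(\hat\mu^{k_1}-a)_+$. Then
$$L_2(x_n)=\|f-f'\|^2,\qquad 2\log\lambda_n(x_n)=\|f\|^2-\|f'\|^2 .$$
By (ii), the sums of $f$ and $f'$ are at most $C\sqrt N$. Thus (1) gives $\|f\|^2=P_{\hat k}+O(1)$ and $\|f'\|^2=P_{k_1}+O(1)$, while (9) gives $\langle f,f'\rangle\le C$. Part (b) follows from (7) and (8), and part (a) then follows from (2).

**Proof of (c).** If $|t_k|$ is large, then $|k-\hat k|\ge N|t_k|/2$. By (ii), (7) and (9),
$$\|\hat\mu-\hat\mu^k\|^2\ge\|\hat\mu_+-(\hat\mu^k)_+\|^2\ge\kappa(N)+P_k-C.$$
By (1), (5) and (7),
$$\|Y-\hat\mu^k\|^2-\|Y-\hat\mu\|^2\ge\kappa(N)-P_k-C+c|t_k|^{2m+1}.$$
By (2), $S_{n,2}$ is the average of the two left sides, and $P_k$ cancels. Finally, $|t_{k(x)}|^{2m+1}\ge c\,n|x-M|^{2m+1}$ in the stated range. $\square$

**Proof of Theorem 2.** Take $\eta=0$ and $\sigma=1$, so that $\|\hat\mu\|^2=\max_k\|\hat\mu^k\|^2$. Let $B'$ and $B''$ be the copies of $B$ formed from $-Y_1,-Y_2,\dots$ and from $-Y_n,-Y_{n-1},\dots$. Separating positive and negative fitted values gives
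$$\|\hat\mu^k\|^2=P_k+B'(k)+B''(n-k).$$
With $j=\lfloor n/3\rfloor$, it follows that
$$\max_{j\le k\le2j}P_k+B'(j)+B''(j)\ \le\ \|\hat\mu\|^2\ \le\ Q(n)+2n^{-1/2}\max_k\mathcal E_k(0)+B'(n)+B''(n).$$
The maximum on the left dominates a copy of $Q^\circ(j)$. The second term on the right has bounded mean. By Facts 1 and 2,
$$\mathbb E\big|\,\|\hat\mu\|^2-\kappa(n)-B'(j)-B''(j)\big|\le C.$$
The variables $B'(j)$ and $B''(j)$ are independent, and $\|\hat\mu-\bar Y\|^2=\|\hat\mu\|^2-n\bar Y^2$. Both assertions now follow from Fact 1. $\square$

## 5 Appendix

For a face of length $\ell$ and slope $s>0$, put $z=s\sqrt\ell$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Proof of Fact 1:** The variable $B(j)$ is the sum of $z^2$ over the faces of positive slope on $[0,j]$. By Lemma 1, $B(\Gamma)$ is a sum of independent $\chi^2_1$ variables whose number is Poisson with mean $\frac12\sum_\ell\beta^\ell/\ell$. Comparing coefficients in
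$$\mathbb EB(\Gamma)=\sum_\ell\beta^\ell\,\mathbb E[B(\ell)-B(\ell-1)]$$
gives the mean.

For the limit, take $1-\beta=(\log j)/j$ and $1-\beta=1/(j\log j)$. In both cases $B(\Gamma)$ has the stated normal limit. With probability tending to one, $\Gamma\le j$ in the first case and $\Gamma\ge j$ in the second. Since $B$ is increasing, the result follows. $\square$

**Faces and their depths:** The *faces at $k$* are those of positive slope in the concave majorants of the two infinite walks that define $F_k^-$ and $F_k^+$. Thus
$$F_k(a)=\sum\ell(s-a)_+,\qquad H_k(a)=\sum z^2(1-a/s)_+^2 .$$
Faces of slope greater than a fixed $a>0$ stop changing once the horizon is large. Letting $\beta\uparrow1$ in Lemma 1 therefore shows that the pairs $(\ell,z)$ on each side form a Poisson process with intensity $\ell^{-1}\phi(z)\,dz$, $z>0$.

For each $k$, give each face an independent label $t$, uniform between $\sum_{j<\ell}1/j$ and $\sum_{j\le\ell}1/j$. Define its *depth* as $u=t-2\log z$, and put $a_u=e^{-u/2}$. Since $0\le t-\log\ell\le1$,
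$$a_u\le s\le a_{u-1}.\tag{10}$$

The points $(u,z)$ from the two sides together have intensity $2\phi(z)\,du\,dz$ on $\{z^2>e^{-u}\}$. We call the process with the same intensity on all of $\{u>0,\,z>0\}$ *complete*. The missing region has finite mass. On $\{u>0\}$, the actual process is thus the complete process conditioned on an event of fixed positive probability.

Let $\Delta(p)$ be the sum of $z^2$ over depths in $(p-1,p]$. For an integer $T\ge1$ and $0\le i\le T$, put $v=3\sqrt3$ and
$$U(i)=\sum_{p=T-i+1}^T\Delta(p),\qquad h_T(i)=\frac92\log\frac{T+1}{T-i+1},\qquad b_T(i)=vi-h_T(i),$$
$$\langle i\rangle=1+\min(i,T-i),\qquad g_i=\log(1+\langle i\rangle).$$
We write $U_k$ when the split matters. The increments of $b_T$ are bounded, and $g_{i'}\le g_i+\log(1+|i-i'|)$.

**Lemma 2.** *(a) For $0\le j\le T$, $x\ge0$ and $x'\ge-x$,*
$$\mathbb P\big(U(i)\le b_T(i)+x\text{ for }i\le j,\ \ U(j)\ge b_T(j)-x'\big)\le C(1+x)(1+x+x')\,e^{x'/3-j}\langle j\rangle^{-3/2}.$$

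*(b) There is $K$ such that, for large $T$, the event $G$ that the following three conditions hold has probability at least $ce^{-T}$:*

- *$U(i)\le b_T(i)-\langle i\rangle^{1/8}+K$ for $0\le i\le T$;*
- *$U(T)\ge b_T(T)-K$;*
- *$\Delta(p)\le Kg_p$ for $1\le p\le T$, and no face has depth at most zero.*

**Proof of Lemma 2:** We first work with the complete process, which suffices for (a). Its increments are i.i.d., with
$$\log\mathbb Ee^{\theta\Delta}=(1-2\theta)^{-1/2}-1 .$$
Let $\tilde{\mathbb P}$ be the exponential tilt with $\theta=1/3$. Under this law, $\xi_i=vi-U(i)$ is a centered nonlattice walk whose steps have exponential tails. On the first $j$ steps,
$$d\mathbb P/d\tilde{\mathbb P}=e^{\xi_j/3-j}.\tag{11}$$

We use two known estimates for centered nonlattice walks of finite positive variance. The first is that, for each fixed $A\ge0$ and all $x\ge0$,
$$\tilde{\mathbb P}\big(\xi_i\ge-x-A\log(1+i)\text{ for }i\le j\big)\le C(1+x)(1+j)^{-1/2};$$
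see Kozlov (1976) for $A=0$ and Mallein (2016) in general. The second follows from the local limit theorem of Stone (1965). The probability $\tilde{\mathbb P}(\xi_j\in[w,w+1])$ is at most $C(1+j)^{-1/2}$ for all $w$, and at least $cj^{-1/2}$ for large $j$ and $|w|\le\sqrt j$.

These estimates imply that, for $x,y\ge0$,
$$\tilde{\mathbb P}\big(\xi_i\ge h_T(i)-x\text{ for }i\le j,\ \ \xi_j-h_T(j)+x\in[y,y+1]\big)\le\frac{C(1+x)(1+y)}{(1+j)^{3/2}}.\tag{12}$$
To see this, divide the steps into thirds. The first third stays above $-x$. The last third satisfies $\xi_j-\xi_{j-i}\le y+1+\frac92\log(1+i)$. Given these two parts, the sum of the middle third must lie in a specified unit interval.

Now sum (12) over integers $0\le y\le x+x'$, using (11) and the bound $e^{h_T(j)/3}(1+j)^{-3/2}\le C\langle j\rangle^{-3/2}$. This proves (a).

For (b), let $D$ be the event that $\xi_i\ge h_T(i)$ for all $i\le T$ and $\xi_T\le h_T(T)+1$. At least one cyclic shift of any sequence of increments gives a path that stays on or above its chord. Since $h_T$ is convex,
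$$\tilde{\mathbb P}(D)\ge T^{-1}\,\tilde{\mathbb P}\big(\xi_T-h_T(T)\in[0,1]\big)\ge cT^{-3/2}.$$

We remove two kinds of exception from $D$. First, the Markov property and two applications of (12) give
$$\tilde{\mathbb P}\big(D,\ \xi_i<h_T(i)+\langle i\rangle^{1/8}-K\big)\le CT^{-3/2}\langle i\rangle^{3/8-3/2}.$$
This event is empty unless $\langle i\rangle>K^8$.

Second, let $n_p$ count the points with depth in $(p-1,p]$. Condition on these points and delete the corresponding step. On $D$, the remaining walk stays above $h_{T-1}-C-\Delta(p)$ and ends within $C+\Delta(p)$ of $h_{T-1}(T-1)$. By (12),
$$\tilde{\mathbb P}\big(D,\ \Delta(p)+n_p>Kg_p\big)\le CT^{-3/2}\,\tilde{\mathbb E}\big[(1+\Delta(p))^3;\,\Delta(p)+n_p>Kg_p\big]\le CT^{-3/2}e^{-cKg_p}.$$

For large $K$, all these exceptions together remove at most half of $\tilde{\mathbb P}(D)$. By (11), what remains has $\mathbb P$-probability at least $ce^{-T}$.

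We obtain the actual process by deleting the points with $z^2\le e^{-u}$. On the remaining event, this lowers $U(T)$ by at most $\sum_pKg_pe^{1-p}\le CK$ and preserves the upper bounds. The absence of faces of depth at most zero is an independent event of positive probability. Enlarging $K$ completes the proof. $\square$

**Comparison of nearby splits:** For a block of splits $J=[k_1,k_2]$, put $F_J=F^-_{k_1}+F^+_{k_2}$. The faces defining $F_J$ have the same law as the faces at one split. They are independent of $\omega$, the largest absolute sum of errors over a subinterval of $(k_1,k_2]$. For $k\in J$,
$$F_J(a)-\omega-a(k_2-k_1)\le F_k(a)\le F_J(a)+\omega.\tag{13}$$
The upper bound comes from cutting an interval at $k_1$ and $k_2$. The lower bound comes from joining the two outer maximizers. The variable $\omega/\sqrt{1+k_2-k_1}$ has uniformly Gaussian tails.

**Proof of Fact 2, upper tail:** Put $T=\lceil\log N\rceil$, so that $b_T(T)=\kappa(N)+O(1)$. Consider the splits $0\le k\le e^T$, and define
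$$W_k(i)=2\int_{a_T}^{a_{T-i}}F_k\quad(1\le i<T),\qquad W_k(T)=H_k(a_T).$$

Let $\mathcal A$ be the event that $a_TF_k(a_{T+1})\le y$ for all these splits. By (13) and the martingale bound $\mathbb P(F^\pm_k(a)>x)\le e^{-2ax}$, we have $\mathbb P(\mathcal A^c)\le Ce^{-cy}$.

Let $\mathcal A_j$ be the part of $\mathcal A$ on which $j$ is the first index with $W_k(j)>b_T(j)+y$ for some $k$. Cover the splits by at most $Ce^j$ blocks of length at most $e^{T-j}$, using singletons when $j=T$. Fix a block $J$, and suppose that it contains such a $k$. Put $\Omega=a_{T-j}\,\omega$ and $j'=(j-2)_+$, and define $W_J$ and $U_J$ from the faces of $F_J$.

By (10), the faces counted in $U_J(i-1)$ have slopes in $[a_T,a_{T-i}]$. Each contributes at least $z^2-2a_T\ell s$ to $W_J(i)$. Hence, for $1\le i<j$,
$$U_J(i-1)\le W_J(i)+Ca_TF_J(a_{T+1}).$$
Using (13) and the definition of $\mathcal A_j$, we obtain
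$$U_J(i)\le b_T(i)+C(1+y+\Omega),\qquad i\le j'.\tag{14}$$

Let $\zeta$ be the contribution to $W_J(j)$ of faces with depth outside $(T-j',T]$. A face contributes at most $z^2$, and nothing if $u>T+1$. When $j<T$, it also contributes at most $2z^2e^{-(T-j-u)/2}$. The exponential formula for Poisson processes therefore gives $\mathbb Ee^{2\zeta/5}\le C$. For $j=T$ the same bound holds because
$$\int_0^\infty(2+2\log z)_+\,e^{2z^2/5}\phi(z)\,dz<\infty .$$

The variables $\zeta$, $\Omega$ and $(U_J(i))_{i\le j'}$ are independent, and (13) gives
$$U_J(j')\ge b_T(j')+y-C-2\Omega-\zeta.\tag{15}$$
Condition on $\zeta$ and $\Omega$, apply Lemma 2(a) to (14) and (15), and sum over the blocks. Since $1/3<2/5$, this yields
$$\mathbb P(\mathcal A_j)\le C(1+y)^2e^{-y/3}\langle j\rangle^{-3/2}.$$
Summing over $j$ proves the upper tail. $\square$

**Proof of Fact 2, lower tail:** Let $G_k$ be the event of Lemma 2(b) at the split $k$. Take $0\le k<k'\le e^T$, and put $d=k'-k$ and $\rho=\lceil\log d\rceil$. The main step is to show that
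$$\mathbb P(G_k\cap G_{k'})\le Ce^{-T-\rho}\langle\rho\rangle^{-2}.\tag{16}$$

Write $g=g_\rho$ and $r=\rho-\lceil Ag\rceil$, where $A$ is a large constant chosen below. If $r<1$, then $\rho$ is bounded, and (16) follows from the bound $\mathbb P(G_k)\le Ce^{-T}$ of Lemma 2(a). Assume therefore that $r\ge1$.

*Step 1: approximate independence.* Let $\tau$ be the total length of the right faces at $k$ with slope greater than $a_r$. Define $\tau'$ in the same way from the left faces at $k'$. By (10), these faces have depth less than $r+1$ and satisfy $\ell\le z^2e^u$. On $G_k\cap G_{k'}$ we thus have $\tau,\tau'\le Cg_re^r$, with $C$ independent of $A$. Put $\nu=\lceil e^r\rceil$, and choose $A$ so large that this implies
$$\tau,\tau'\le d/2-\nu.\tag{17}$$

Consider four objects, each with the labels of its faces:

- the errors to the left of $k$;
- the first $\tau$ errors to the right of $k$;
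- the first $\tau'$ errors to the left of $k'$;
- the errors to the right of $k'$.

Let $\mathbb P^\otimes$ be the product of their marginal laws, and put $\Theta=a_\rho\,(\epsilon_{k+1}+\dots+\epsilon_{k'})_-$. We claim that for every event $E$ determined by the four objects, and every $\theta\ge0$,
$$\mathbb P\big(E,\ (17)\text{ holds},\ \Theta\ge\theta\big)\le Ce^{-2\theta}\,\mathbb P^\otimes(E).\tag{18}$$

To prove this, let $q(a)=\mathbb P(\Sigma_i\le ai\text{ for all }i)$, and let $q_\nu(a)$ impose the condition only for $i\le\nu$. Harris's inequality gives
$$q(a)\ge q_\nu(a)\,\mathbb P(\Sigma_i\le ai\text{ for all }i>\nu).$$
For $a\ge a_r$, the last factor is at least the probability that Brownian motion stays below the diagonal after time one. So $q_\nu(a)\le Cq(a)$ for these $a$.

The Poisson description gives $\log q(a)=-\sum_\ell\ell^{-1}\Phi(-a\sqrt\ell)$. Its derivative is $\sum_\ell\ell^{-1/2}\phi(a\sqrt\ell)\le1/a$. Hence $q_\nu(3a_r)\le Cq(a_r)$.

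Up to a null set, $\{\tau=j\}$ is the intersection of two independent events. The first says that $j$ maximizes the walk with drift $-a_r$ on $[0,j]$. The second says that the continuation never exceeds the line of slope $a_r$, and has probability $q(a_r)$. The same description applies to $\tau'$.

Fix values of $\tau$ and $\tau'$ satisfying (17), and keep only the first $\nu$ constraints on each continuation. They involve disjoint sets of errors in the gap between the two inner objects. Let $V$ be the sum of the errors in this gap, and let $\gamma\in\{0,2a_\rho\}$. A Gaussian change of mean gives
$$\mathbb E\big[e^{-\gamma V};\text{ both sets of constraints hold}\big]\le e^{\gamma^2d/2}\,q_\nu(a_r+\gamma)^2\le Cq(a_r)^2 .$$

The inner objects have nonnegative sums, so $\Theta\ge\theta>0$ implies $V\le-\theta/a_\rho$. Take $\gamma=2a_\rho$ in that case, and $\gamma=0$ when $\theta=0$. The factor $q(a_r)^2$ is exactly the one appearing in the product of the two marginal laws. Summing over the values of $\tau$ and $\tau'$ proves (18).

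*Step 2: two independent walks.* Form a walk $U^*$ of length $T$ from three collections of faces:

- all left faces at $k$;
- the right faces at $k$ of depth at most $r$;
- the right faces at $k'$ of depth greater than $r$.

Also put $U'(i)=U_{k'}(T-r+i)-U_{k'}(T-r)$ for $0\le i\le r$.

By (10), both walks are determined by the four objects. Under $\mathbb P^\otimes$ they are independent, because they use disjoint ranges of depth among the right faces at $k'$. They have the laws of $U$ with horizons $T$ and $r$ respectively.

We now work on $G_k\cap G_{k'}$ and compare $U^*$ with $U_k$. Let $V_k(p)$ be the sum of $z^2$ over right faces at $k$ with depth in $(p,T]$. Then
$$U^*(i)-U_k(i)=V_{k'}(p)-V_k(p),\qquad p=\max(T-i,r).$$

For $p\le T-1$, a face contributes $z^2w$ to $2\int_{a_{T-1}}^{a_p}F^+_k$, where
$$w=(1-a_{T-1}/s)_+^2-(1-a_p/s)_+^2 .$$
By (10), $w=0$ for $u>T$. For $u\le T$,
$$|w-1_{\{u>p\}}|\le C\big(e^{-|u-p|/2}+e^{-(T-u)/2}\big).$$
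The third condition in $G_k$ therefore gives
$$\Big|V_k(p)-2\int_{a_{T-1}}^{a_p}F_k^+\Big|\le Cg_p,\tag{19}$$
and the same holds at $k'$.

That condition also gives $F_k^+(a_{\rho-1})\le Cg/a_\rho$. Hence every partial sum $\epsilon_{k+1}+\dots+\epsilon_{k+j}$ with $j\le d$ is at most $Cg/a_\rho$. For $0<a\le a_\rho$, it follows that
$$-(\Theta+1)/a_\rho\le F^+_k(a)-F^+_{k'}(a)\le Cg/a_\rho .$$

With (19), we get $|V_k(p)-V_{k'}(p)|\le2\Theta+C(g+g_p)$ for $p\ge\rho$. Depths between $r$ and $\rho$ contribute at most a further $Cg^2$. When $p=T-i$, the term $Cg_p=Cg_i$ is absorbed, up to a constant, by the margin $\langle i\rangle^{1/8}$ in $G_k$.

Consequently, if $\theta\le\Theta<\theta+1$ and $x=2\theta+Cg^2$, then
$$U^*(i)\le b_T(i)+x\ \text{ for all }i\le T,\qquad U^*(T)\ge b_T(T)-x .$$
By Lemma 2(a), this event has $\mathbb P^\otimes$-probability at most $Ce^{-T+\theta+Cg^2}$.

For the other walk, put
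$$j=\lfloor b_T(T-r)-U_{k'}(T-r)+K\rfloor .$$
The first condition in $G_{k'}$ gives $j\ge\lfloor\langle r\rangle^{1/8}\rfloor$, where $\langle r\rangle$ refers to the horizon $T$. Since $b_T(T-r+i)-b_T(T-r)=b_r(i)$,
$$U'(i)\le b_r(i)+j+1\ \text{ for all }i\le r,\qquad U'(r)\ge b_r(r)+j-2K .$$
Apply Lemma 2(a) with horizon $r$, and sum over the possible $j$. The union of these events has $\mathbb P^\otimes$-probability at most $C\exp(-r-\langle r\rangle^{1/8}/4)$.

We now use (18) and sum over integers $\theta\ge0$. This gives
$$\mathbb P(G_k\cap G_{k'})\le C\exp\big(-T-r+Cg^2-\langle r\rangle^{1/8}/4\big).$$
Since $\rho-r\le Cg$ and $g=\log(1+\langle\rho\rangle)$, inequality (16) follows.

*Step 3: conclusion.* Let $\mathcal N$ count the splits $k\in[0,e^T]$ for which $G_k$ holds. For $T\ge T_0$, Lemma 2(b) gives $\mathbb E\mathcal N\ge c$. For each $k$ there are at most $e^\rho$ splits $k'>k$ with a given $\rho$. So Lemma 2(a) and (16) give $\mathbb E\mathcal N^2\le C$, and hence $\mathbb P(\mathcal N>0)\ge c$.

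On $G_k$, the faces of slope greater than $a_{T-1}$ have total length at most $Ce^T$. Moreover,
$$H_k(a_{T-1})\ge\sum_{u\le T}z^2\big(1-2e^{-(T-1-u)/2}\big)\ge b_T(T)-C .$$
Thus an interval $I$ of length $Ce^T$ contains, with probability at least $c$, a split with $H^I_k(a_{T-1})\ge b_T(T)-C$. These events are independent for disjoint intervals.

For large $y$, put $T=\lfloor\log N-y/(2v)\rfloor$. If $T<T_0$, then $\kappa(N)-y<0$ and there is nothing to prove. Otherwise $b_T(T)-C\ge\kappa(N)-y$ and $a_{T-1}\ge N^{-1/2}$. The interval $[0,N]$ contains at least $ce^{y/(2v)}$ disjoint intervals of the required length. Therefore
$$\mathbb P(Q^\circ(N)<\kappa(N)-y)\le\exp(-ce^{y/(2v)}).$$
Bounded values of $y$ are covered by the choice of $C$. $\square$

**Lemma 3.** *We have*
$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\Big(\max_{|k|\le\delta N}H_k(N^{-1/2})>\kappa(N)-2\log(1/\delta)\Big)=0.$$

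**Proof of Lemma 3:** Let $J$ be this block of splits, let $N'=2\lfloor\delta N\rfloor$, and put $a=N'^{-1/2}$. By (13),
$$\max_{k\in J}H_k(N^{-1/2})\le\max_{k\in J}H_k(a)+2\int_{N^{-1/2}}^aF_J+2a\omega .$$

By Fact 2, the first term on the right is at most $\kappa(N')+O_p(1)$, uniformly in $\delta$. Here $\kappa(N')-\kappa(N)\to3\sqrt3\log(2\delta)$. The last term is also uniformly $O_p(1)$.

In the middle term, a face contributes at most $z^2\min(1,2a/s)$, and nothing if $s\le N^{-1/2}$. By (10) and the Poisson description, this term has mean at most $\log(1/\delta)+C$ and variance at most $3\log(1/\delta)+C$. It is therefore at most $2\log(1/\delta)$ with probability tending to one as $\delta\downarrow0$. Since $3\sqrt3>4$, the lemma follows. $\square$
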